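# Cross-entropy schemes projected on the estimated mean: implicit variance inflation, and a nearly linear sample size for moderately curved rare events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two high-dimensional reliability algorithms, CE-mean and iCE-mean, which adapt the variance of a Gaussian auxiliary density only along the estimated mean. We follow them from the first iteration to the final estimator, in dimension $d\to\infty$ and for a failure probability $p$ with $\log^2d\lesssim\log(1/p)\le d^{o(1)}$.

Consider a smooth, concave, Lipschitz limit-state function of fixed intrinsic dimension, moderately curved and growing linearly beyond its design point. We show that iCE-mean, with a first-crossing rule for its smoothing parameter, is consistent with $d\log^2d$ samples per iteration and stops after $O(\sqrt{\log(1/p)})$ iterations. On half-spaces, $d^{1-\varepsilon}$ samples are not enough.

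The proof rests on a formula showing that these schemes do act on the spectrum: using one sample for both the direction and the variance inflates the variance when the weights degenerate. For half-spaces and sample size $d^\kappa$, we also determine the exponents for which CE-mean is consistent, apart from a discrete set. They include all large exponents outside that set, but need not form an interval. With the exact projection direction in place of the estimated one, CE fails for all of them.

## 1 Introduction

### 1.1 Cross-entropy schemes with projection on the mean

Let $f$ be the standard Gaussian density on $\mathbb R^d$ and $F=\{\varphi\ge0\}$ a failure set of small probability $p$. This paper concerns the sample size that the cross-entropy method (CE) [11] and its improved version (iCE) [10] need in order to estimate $p$ when $d$ is large.

Each iteration of these methods estimates a covariance matrix by importance sampling. Beh, Morio and Simatos [1] analyzed one such step, for low-dimensional sets whose probability is bounded below. Let $M$ be $d/n$ times the largest of the $n$ likelihood ratios. They proved that the estimate is accurate if $M\Rightarrow0$ and inaccurate if $M\Rightarrow\infty$. For a half-space the transition is at $n\approx d^{1/\lambda_1}$, where $\lambda_1$ is the smallest eigenvalue of the auxiliary covariance matrix. As $\lambda_1$ is small for rare events, this points to a very large sample size.

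Yet the schemes of El Masri, Morio and Simatos [8], which project the covariance matrix on the estimated mean, perform well in the experiments of [1]. They also keep a comparatively large smallest eigenvalue, although nothing in their design aims at this. Three questions are thus left open in [1]. What happens when $p\to0$? How does the projection direction affect the final estimator? Why would this direction act on the spectrum? We address them for the following algorithm.

Write $\Phi$ for the standard normal distribution function and $\xi_A$ for the indicator of $A$. For $a_1,\dots,a_n\ge0$, let $\mathrm{cv}(a_i)^2=n\sum a_i^2/(\sum a_i)^2-1$, with $\mathrm{cv}=\infty$ if all the $a_i$ vanish.

**Algorithm (CE-mean and iCE-mean).** Fix $\rho\in(0,1/2)$ and $\delta>1$. Start from $\hat g_0=f$ and $\hat\sigma_0=\infty$. Iteration $t\ge0$ has three steps.

1. Draw $Y_1,\dots,Y_n$ from $\hat g_t$.
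   - *CE.* Let $\hat q_t$ be the empirical $(1-\rho)$-quantile of the $\varphi(Y_i)$. Stop if $\hat q_t\ge0$. Otherwise set $h=\xi_{\{\varphi\ge\hat q_t\}}$.
   - *iCE.* Stop if $\mathrm{cv}\big(\xi_F(Y_i)/\Phi(\varphi(Y_i)/\hat\sigma_t)\big)\le\delta$. Otherwise set $h=\Phi(\varphi/\hat\sigma_{t+1})$, where
   $$\hat\sigma_{t+1}=\sup\Big\{\sigma\le\hat\sigma_t:\ \mathrm{cv}\big(\Phi(\varphi(Y_i)/\sigma)f(Y_i)/\hat g_t(Y_i)\big)\ge\delta\Big\}.\tag{1}$$
2. Draw a fresh sample $X_1,\dots,X_n$ from $\hat g_t$, with weights $w_i\propto(hf/\hat g_t)(X_i)$ summing to one. Compute
$$\hat\mu=\sum_iw_iX_i,\qquad v=\hat\mu/\|\hat\mu\|,\qquad\hat\lambda=\sum_iw_i\langle X_i-\hat\mu,v\rangle^2.\tag{2}$$
3. Set $\hat g_{t+1}=N(\hat\mu,I+(\hat\lambda-1)vv^\top)$.

Let $\tau$ be the iteration at which the scheme stops, and $T$ a cap on the number of iterations. The final estimator is
$$\hat p=\frac1{n_p}\sum_{i=1}^{n_p}\frac{f\xi_F}{\hat g_{\tau\wedge T}}(Z_i),\qquad Z_i\text{ i.i.d.}\sim\hat g_{\tau\wedge T}.$$
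If an update is undefined or degenerate, the scheme returns $\hat p=0$. We call $\hat p$ *consistent* if $\hat p/p\Rightarrow1$.

These are Algorithms 3 and 4 of [1], with equal sample sizes and the stopping rules of [8, 10]. We have made one convention. In [1, 10], $\hat\sigma_{t+1}$ minimizes $|\mathrm{cv}-\delta|$ over $(0,\hat\sigma_t)$, and such a minimizer need not exist or be unique. Rule (1) takes the first value at which the target $\delta$ is reached, and keeps $\hat\sigma_t$ if it is already exceeded.

The closest earlier guarantee is due to Beh, Shadmi and Simatos [2]. Assuming $\inf p>0$, they prove that CE is consistent with a polynomial sample size of implicit degree. They also show that a linear size suffices for a projection of bounded rank, provided exact samples from the conditional law are available. For $p\to0$, consistency is characterized in [3] for a given auxiliary density, and the analysis in [4] likewise leaves out the learning step. The methods of [13, 15] rely on geometric information about the event. We know of no earlier published guarantee for the complete projected schemes when $p\to0$.

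### 1.2 Notation

All quantities may depend on $d$, limits are taken as $d\to\infty$, and $\Rightarrow$ denotes convergence in distribution. The constants in $\lesssim$ and $\asymp$, like $c,C>0$, do not depend on $d$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-d^{-c}$ for some $c>0$ and all large $d$. A quantity is $o(1)$ w.h.p. if it is w.h.p. smaller in absolute value than any fixed positive number.

We write $P_E$ for the orthogonal projection on $E$, $|Q|$ for a determinant, $\preceq$ for the order of quadratic forms, and $f|_F=f\xi_F/p$. Given the weights, $\mathrm{sd}_w$ is the weighted standard deviation, $w_{\max}=\max_iw_i$ and $W_j=\sum_iw_i^j$.

### 1.3 Main results

Our first assumption combines the finite intrinsic dimension of [1] with the classical scaling of asymptotic reliability analysis [6].

**Assumption 1.** We have $\varphi(x)=\beta\psi(P_Ux/\beta)$, where $U$ is a subspace of fixed dimension $k$, identified with $\mathbb R^k$. The function $\psi$ does not depend on $d$ and is concave, Lipschitz and $C^3$. There is a unit vector $u\in U$ such that
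$$\psi(u)=0,\qquad\nabla\psi(u)=u,\qquad\lim_{x\to+\infty}\psi(xu)/x>0.$$

The first two conditions are normalizations. They make $\beta u$ the design point, that is, the point of $F$ closest to the origin, and they give $\log(1/p)\sim\beta^2/2$. The algorithm knows neither $U$ nor $u$. The *half-space case* is $\varphi(x)=\langle x,u\rangle-\beta$.

The second assumption limits the curvature along the path that the algorithm follows. For $\theta\in[0,1]$, let $y_\theta$ maximize $\theta\psi(y)-\|y\|^2/2$, and let $B_\theta=-\theta\nabla^2\psi(y_\theta)$.

**Assumption 2.** For all $\theta\in[0,1]$, $\|B_\theta\|<1$ and $|I+B_\theta|<(1+\delta^2)|I+2B_\theta|^{1/2}$.

For the usual value $\delta=1.5$, the second inequality follows from the first when $k\le8$. Both assumptions then hold for
$$\psi(y)=\langle y,u\rangle-\sqrt{1+(y-u)^\top S(y-u)}$$
with any $S\succeq0$ of norm less than one. No symmetry around $u$ is required.

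**Assumption 3.** We have $\log d\lesssim\beta\ll T=d^{o(1)}$ and $n=d^{\kappa+o(1)}$ for a fixed $\kappa>0$. The size $n_p$ is at most polynomial in $d$.

In this regime, crude Monte Carlo fails with any polynomial budget.

**Theorem 1.1.** *Let Assumptions 1–3 hold and let $n\ge d\log^2d$. Then iCE-mean is consistent as soon as $n_p\ge n^{1/10}$. Moreover:*

1. *if $\kappa<4/3$, then $\mathbb P(\tau\le C\sqrt{\log(1/p)})\to1$ for some $C$, and $n_p\ge d^{c}$ suffices for any fixed $c>0$;*
2. *if $\kappa>4/3$, then $\mathbb P(\tau\le T)\to0$, so the scheme ends only through the cap.*

Hence $O(d\log^2d\sqrt{\log(1/p)})$ evaluations of $\varphi$ are enough in total. The exponent of $d$ cannot be lowered.

**Proposition 1.2.** *In the half-space case, under Assumption 3 with $\kappa<1$, both CE-mean and iCE-mean satisfy $\hat p/p\Rightarrow0$.*

The next result identifies how the projection acts on the spectrum. It needs none of the assumptions above.

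**Theorem 1.3.** *Perform the update (2) with $X_i\sim N(\mu,\Sigma)$ and a measurable $h\ge0$. Let $E$ be a proper subspace that contains $\mu$ and $\mathrm{Im}(\Sigma-I)$ and satisfies $h=h\circ P_E$. Put*
$$\mu^\circ=P_E\hat\mu,\qquad A_i=\langle X_i,\mu^\circ\rangle,\qquad\lambda^\circ=\mathrm{sd}_w(A_i)^2/\|\mu^\circ\|^2.$$
*There is a variable $\hat d\sim\chi^2(d-\dim E)$, independent of the $P_EX_i$, such that $\|\hat\mu-\mu^\circ\|^2=\hat dW_2$ and, with probability at least $1-1/d$,*
$$\Big|\,\|\hat\mu\|\sqrt{\hat\lambda}-\mathrm{sd}_w(A_i+\hat d\,w_i)\Big|\le\sqrt{\hat dW_2}\,\Big(1+\sqrt{2w_{\max}\log d}\Big).\tag{3}$$
*Suppose further that $\dim E$ is bounded and that, w.h.p., $dW_2=o(1)$, $\|\mu^\circ\|\gtrsim1$, $\mathrm{sd}_w(A_i)\gtrsim1$ and the weighted kurtosis of the $A_i$ is bounded. Then w.h.p.*
$$\hat\lambda=(1+o(1))\Big(\lambda^\circ+\frac{d^2}{\|\mu^\circ\|^2}\sum_iw_i^3\Big).\tag{4}$$

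Here $\lambda^\circ$ is the variance that the algorithm is meant to compute. The extra term arises because each $X_i$ is correlated with its own contribution to $\hat\mu$. A similar in-sample bias is known for principal component scores [9]. In (4) it is driven by the degeneracy of the weights, and it can decide whether the algorithm succeeds.

To see this, define the variances $l_t$ of deterministic CE on a half-space. Start from $a_0=0$ and $l_0=1$ and, with $N$ standard normal, set
$$q_t=a_t+\Phi^{-1}(1-\rho)\sqrt{l_t},\qquad a_{t+1}=\mathbb E(N\mid N\ge q_t),\qquad l_{t+1}=\mathrm{Var}(N\mid N\ge q_t).$$
Let
$$\mathcal K=\bigcup_{t\ge1}\Big(\frac1{2l_t},\frac2{3l_t}\Big).$$
Call $\kappa>1$ *regular* if it is not an endpoint of one of these intervals.

**Theorem 1.4.** *Consider the half-space case under Assumption 3, with $\kappa$ regular and $n_p\ge d^{1/4}$. Let $t_*=\min\{t:\kappa l_t<2/3\}$. Then CE-mean satisfies $\mathbb P(\tau=t_*+1)\to1$ and*
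$$\frac{\hat p}p\Longrightarrow\begin{cases}1&\text{if }\kappa\in\mathcal K,\\0&\text{if }\kappa\notin\mathcal K.\end{cases}$$
*The set $\mathcal K$ contains all sufficiently large numbers.*

The number of iterations therefore does not depend on $p$. Nor is success monotone in the sample size. For $\rho=0.1$ we have $l_1\approx0.169$ and $l_2\approx0.099$, so CE-mean succeeds with $n=d^{3.5}$, fails with $n=d^{4.5}$, and succeeds with $n=d^6$.

Finally, call CE-exact and iCE-exact the schemes obtained by taking $v=u$ in (2), everything else being unchanged.

**Proposition 1.5.** *Consider the half-space case under Assumption 3.*

1. *For every regular $\kappa$, CE-exact satisfies $\hat p/p\Rightarrow0$. This holds whichever of $\hat g_0,\dots,\hat g_{\tau\wedge T}$ is selected for the final sample.*
2. *For every $\kappa>1$, iCE-exact satisfies $\mathbb P(\tau\le T)\to0$.*

## 2 Efficiency of the projection on the mean: a spectral interpretation

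Before the proofs, we relate these results to the phase transition of [1]. This section is informal and ignores factors $d^{o(1)}$.

### 2.1 Three thresholds instead of one

With normalized weights, $M\approx dw_{\max}$. The largest weight contributes $M^2/d$ to the squared error of the mean and $M^3/d$ to the extra term in (4). For $n\gg d$ this gives four regimes.

| Size of $M$ | Covariance matrix | Mean | Variance $\hat\lambda$ |
|---|---|---|---|
| $M\ll1$ | accurate | accurate | accurate |
| $1\ll M\ll d^{1/3}$ | inaccurate | accurate | accurate |
| $d^{1/3}\ll M\ll d^{1/2}$ | inaccurate | accurate | inflated |
| $d^{1/2}\ll M\ll d$ | inaccurate | lost | inflated, in a wrong direction |

In the third regime, the scheme produces a wide density along the right direction, and such a density covers the failure set. For CE-mean, $M\approx d^{1-\kappa l_t}$ grows by a polynomial factor at each iteration. The set $\mathcal K$ consists of the exponents for which $M$ lands in the third regime instead of jumping over it.

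It is suggested in [1] that CE-mean works well because $\hat\mu$ is close to the relevant subspace. In our regime this cannot be the whole reason. CE-exact projects on that subspace exactly, receives no inflation, and continues until its mean is lost.

### 2.2 The effect of smoothing

Along a run of iCE-mean, the smallest auxiliary eigenvalue falls to order $\log d/\log(1/p)$, so $d^{1/\lambda_1}$ is a power of $1/p$. However, the smoothed target is nearly Gaussian up to the failure boundary, and its heavy tail matters only if the sample reaches that boundary. If the boundary lies $\zeta\sqrt{2\log n}$ standard deviations away, with $\zeta<1$, the weights behave as if the smallest eigenvalue were $2\zeta-\zeta^2$.

Since $\zeta$ changes by $o(1)$ per iteration, the third regime cannot be skipped. When $\kappa<4/3$, it is reached and the inflation triggers the stopping rule. When $\kappa>4/3$, large weights first freeze the rule (1), at a density that is already usable.

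### 2.3 Scope

The results are asymptotic and do not measure the size of this effect in the experiments of [1]. Our assumptions cover the linear test function used there, but not the strongly curved quadratic one or the financial one. Theorem 1.4 concerns half-spaces only, and projections on eigenvectors are not treated.

## 3 Proofs

We collect preliminary results in Section 3.1, prove Theorem 1.3 in Section 3.2 and Theorem 1.1 in Section 3.3, and prove the remaining results in Section 3.4.

### 3.1 Preliminary results

Every auxiliary density below has the form $g=N(\mu,\Sigma)$, with $\Sigma=I+(\lambda-1)vv^\top$ and $v\in E:=U+\mathrm{span}(\mu)$. For $X\sim g$, write
$$P_EX=\mu+\Sigma^{1/2}\omega,\qquad\omega=Nv+\omega_\perp,$$
where $\omega$ is standard Gaussian in $E$ and $\omega_\perp\perp v$. Put $r=\sqrt{2\log n}$. Gaussian tail estimates show that for fixed $\eta\in(0,1)$, w.h.p.,
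$$\max_i\|\omega_i\|\le(1+\eta)r,\quad\text{and some }i\text{ has }(1-\eta)r\le N_i\le r\text{ and }\|\omega_{i,\perp}\|\le1.\tag{5}$$

We prove estimates along arbitrary deterministic sequences of densities. Applying them to a worst sequence makes them uniform. They can thus be used conditionally on the past, and statements holding w.h.p. can be intersected over $d^{o(1)}$ iterations.

**Lemma 3.1.** *Fix $b\in(0,1)$, $j\ge1$ and $\eta>0$, and let $|\Gamma(\omega)|\le e^{b\|\omega\|^2/2}$. Then w.h.p.*
$$\Big|\frac1n\sum_i\Gamma(\omega_i)-\mathbb E\Gamma(\omega)\Big|\le n^{-c}\qquad\text{and}\qquad\sum_i|\Gamma(\omega_i)|^j\lesssim n+n^{jb+\eta}.$$

*Proof.* The moments of $\Gamma$ of order less than $1/b$ are bounded. For centered i.i.d. variables and $1\le q\le2$, one has $\mathbb E|\sum V_i|^q\le2n\mathbb E|V_1|^q$ [14]. Markov's inequality then gives the first claim.

For the second, take $q=j/\max(1,jb+\eta)$, so that $qb<1$ and $q\le j$. The first claim applied to $|\Gamma|^q$ gives $\sum|\Gamma(\omega_i)|^j\le(\sum|\Gamma(\omega_i)|^q)^{j/q}\lesssim n^{j/q}$. ∎

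The next lemma uses the truncation argument of [7, 3].

**Lemma 3.2.** *Let Assumptions 1 and 3 hold, and draw the final sample from $g$. Write $\mu_\perp=\mu-\langle\mu,u\rangle u$ and $D=(\beta-\langle\mu,u\rangle)/\sqrt\lambda$.*

*(a) Suppose that $\|v-u\|\lesssim1/\beta$, $\|\mu_\perp\|\lesssim1$, $\|\mu\|\lesssim\beta$ and $\beta^2\lambda\ge1$. Then $\hat p$ is consistent if $n_p\gg\beta\sqrt\lambda\,e^{(1+\eta)D^2/2}$ for some fixed $\eta>0$.*

*(b) In the half-space case, $\hat p/p\Rightarrow0$ in each of the following situations: (i) $\|\mu\|$ and $\lambda$ are bounded; (ii) $\mu\in\mathrm{span}(v)$ and $\langle u,v\rangle\to0$; (iii) $v=u$ and $\|\mu_\perp\|\ge d^c$.*

*Proof.* (a) By concavity, $F\subset F^+=\{\langle x,u\rangle\ge\beta\}$. For $Y\sim f|_{F^+}$, write $P_EY=\beta u+\Delta$. Then $\beta\langle\Delta,u\rangle$ is asymptotically exponential, and the other coordinates of $\Delta$ are independent standard Gaussians. Taylor's formula gives $\varphi(Y)\ge\langle\Delta,u\rangle-C\|\Delta\|^2/\beta$ for $\|\Delta\|\le\beta$. Hence $p\asymp\Phi(-\beta)$ and $f|_F\lesssim f|_{F^+}$. In particular, the marginal of $f|_F$ on $E$ has density $\lesssim\beta$.

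Now let $Y\sim f|_F$. The hypotheses give $\langle Y-\mu,v\rangle/\sqrt\lambda=D+O_{\mathbb P}(1)$, and the component of $P_EY-\mu$ orthogonal to $v$ is $O_{\mathbb P}(1)$. Therefore
$$(f|_F/g)(Y)\le O_{\mathbb P}(1)\,\beta\sqrt\lambda\,e^{(1+\eta)D^2/2}.$$
Truncating the likelihood ratio at $x$ gives
$$\mathbb E|\hat p/p-1|\le\sqrt{x/n_p}+2\,\mathbb P\big((f|_F/g)(Y)>x\big),$$
and (a) follows.

(b) It suffices to find a set $S$ with $f|_F(S)\to1$ and $n_pg(S)\to0$. Indeed, the sample then misses $S$ with probability tending to one, and the points outside $S$ contribute $o(p)$ in expectation.

In case (i), take $S=F$. In case (iii), take $S=\{\langle x,\mu_\perp\rangle\le\|\mu_\perp\|^2/2\}$.

In case (ii), take $S=F\cap\{g/f\le p^{-1/2}\}$, so that $g(S)\le p^{1/2}$. Here $(g/f)(Y)=g_v(V)/\Phi'(V)$, where $V=\langle Y,v\rangle$ and $g_v$ is a probability density on $\mathbb R$. Under $f|_F$, the variable $V$ is $o_{\mathbb P}(\beta)$ and has a bounded density. Thus $g_v(V)=O_{\mathbb P}(1)$ and $\Phi'(V)=p^{o_{\mathbb P}(1)}$, which gives $f|_F(S)\to1$. ∎

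### 3.2 Proof of Theorem 1.3

Condition on the $P_EX_i$, which determine the weights. The vectors $P_{E^\perp}X_i$ are the rows of a standard Gaussian matrix $\mathbf Z$. Let $\bar w=w/\sqrt{W_2}$ and $G=\mathbf Z^\top\bar w$. Then $G$ is standard Gaussian in $E^\perp$ and $\hat\mu=\mu^\circ+\sqrt{W_2}\,G$. Set $\hat d=\|G\|^2$.

The matrix $\mathbf Z'=(I-\bar w\bar w^\top)\mathbf Z$ is independent of $G$, so $\gamma=\mathbf Z'G/\|G\|$ has law $N(0,I-\bar w\bar w^\top)$. Since $\mathbf Z=\bar wG^\top+\mathbf Z'$,
$$\langle X_i,\hat\mu\rangle=A_i+\hat d\,w_i+\sqrt{\hat dW_2}\,\gamma_i.$$
The weighted standard deviation of the left side is $\|\hat\mu\|\sqrt{\hat\lambda}$. The variable $(\sum w_i\gamma_i^2)^{1/2}$ has mean at most one and is a $\sqrt{w_{\max}}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the triangle inequality for $\mathrm{sd}_w$ give (3).

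Under the further hypotheses, w.h.p. $\hat d\sim d$, $w_{\max}\le d^{-1/2}$, $\|\hat\mu\|\sim\|\mu^\circ\|$, and the right side of (3) is $o(1)$. Put $A_i'=\hat dw_i$, and let $\|\cdot\|_q$ denote weighted $L^q$ norms. Then $\|A'\|_1=o(1)$ and $\|A'\|_2^2=\hat d^2W_3$. By Hölder's inequality and the kurtosis bound,
$$|\mathrm{Cov}_w(A,A')|\lesssim\mathrm{sd}_w(A)\|A'\|_{4/3}\le\mathrm{sd}_w(A)\|A'\|_1^{1/2}\|A'\|_2^{1/2}=o\big(\mathrm{sd}_w(A)^2+\|A'\|_2^2\big).$$
Thus $\mathrm{sd}_w(A+A')^2\sim\mathrm{sd}_w(A)^2+d^2W_3$, which gives (4). ∎

### 3.3 Proof of Theorem 1.1

We describe the smoothed targets, estimate the weights, analyze one iteration, and then follow the whole run. Throughout, $\psi$ is extended to $\mathbb R^d$ as $\psi\circ P_U$.

#### 3.3.1 The smoothed targets

We have $y_\theta=\theta\nabla\psi(y_\theta)$, $y_1=u$ and $\partial_\theta y_\theta=(I+B_\theta)^{-1}\nabla\psi(y_\theta)$. Hence $e_\theta=-\psi(y_\theta)$ is nonincreasing, with $e_1=0$. As $\psi$ is concave and takes positive values, its gradient does not vanish on this path. Consequently $-\partial_\theta e_\theta\asymp1$ and $e_\theta\asymp1-\theta$.

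The relation $\sigma^2=e_\theta/\theta$ is a decreasing bijection from $\theta\in[0,1)$ to $\sigma\in(0,\infty]$, which we use as a parametrization. Define
$$x_\theta=\beta y_\theta,\qquad u_\theta=\frac{\nabla\psi(y_\theta)}{\|\nabla\psi(y_\theta)\|},\qquad z=\beta\sqrt{e_\theta},\qquad s=\sqrt\theta\,z,$$
$$Q_\theta=I+B_\theta+\sigma^{-2}\nabla\psi(y_\theta)\nabla\psi(y_\theta)^\top,\qquad\lambda_\theta=u_\theta^\top Q_\theta^{-1}u_\theta,\qquad\|\Delta\|_\theta^2=\Delta^\top Q_\theta\Delta.$$
Then $\varphi(x_\theta)=-z^2/\beta$, and $x_\theta$ is parallel to $u_\theta$ with $\|x_\theta\|\asymp\beta\theta$. We only consider $z\to\infty$.

For $\theta\le1/2$ we have $z\asymp\beta$, and for $\theta\ge1/2$ we have $\sigma\asymp z/\beta$. In both cases,
$$\|\Delta\|_\theta\asymp\|\Delta\|+\frac\beta z|\langle\Delta,u_\theta\rangle|,\qquad\lambda_\theta\asymp|Q_\theta|^{-1}\asymp\frac{z^2}{\beta^2},\qquad\frac1{1+\beta\theta}\lesssim\frac z\beta.\tag{6}$$
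Let $\theta'$ correspond to $z'$, with $0\le z-z'\lesssim1$. Then $\theta'-\theta\asymp(z-z')z/\beta^2$ and $\|u_{\theta'}-u_\theta\|\lesssim z/\beta^2$. Since $\langle\partial_\theta y_\theta,u_\theta\rangle\asymp1$, the same two cases give
$$\|\cdot\|_{\theta'}=(1+o(1))\|\cdot\|_\theta,\qquad\|x_{\theta'}-x_\theta\|_\theta\asymp\frac\beta z\langle x_{\theta'}-x_\theta,u_\theta\rangle\asymp z-z'.\tag{7}$$
The constants in (7) depend only on $\psi$.

Let $\Psi_\theta(\Delta)$ be the value of $f\,\Phi(\varphi/\sigma)$ at $x_\theta+\Delta$, divided by its value at $x_\theta$. This function is log-concave. Put
$$H=\langle\nabla\psi(y_\theta),\Delta\rangle/\sigma,\qquad R=\varphi(x_\theta+\Delta)-\varphi(x_\theta)-\langle\nabla\psi(y_\theta),\Delta\rangle\le0.$$
Since $\langle x_\theta,\Delta\rangle=sH$,
$$\Psi_\theta(\Delta)=e^{-\|\Delta\|^2/2-sH}\,\frac{\Phi(H+R/\sigma-s)}{\Phi(-s)}.\tag{8}$$

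**Lemma 3.3.** *(a) For $\|\Delta\|_\theta\le cz$,*
$$\log\Psi_\theta(\Delta)=-\tfrac12\|\Delta\|_\theta^2+O\big((1+\|\Delta\|_\theta^3)/z\big).$$
*(b) Let $\Sigma_\theta=I+(\lambda_\theta-1)u_\theta u_\theta^\top$. There are constants $\lambda_\psi\in(2/3,1]$ and $D_\psi<1+\delta^2$ such that*
$$\lambda_\psi\Sigma_\theta^{-1}\preceq Q_\theta\preceq2\Sigma_\theta^{-1}\qquad\text{and}\qquad\int\frac{N(0,Q_\theta^{-1})^2}{N(0,\Sigma_\theta)}\le D_\psi.$$

*Proof.* (a) The case $\theta=0$ is immediate. Otherwise, let $m(x)=\Phi(-x)/\Phi'(x)$ be Mills' ratio and $\bar H=H+R/\sigma$. Then (8) reads
$$\log\Psi_\theta(\Delta)=-\tfrac12\|\Delta\|^2+\beta\theta R-\tfrac12\bar H^2+\log\frac{m(s-\bar H)}{m(s)}.$$
Taylor's formula gives $\beta\theta R=-\frac12\Delta^\top B_\theta\Delta+O(\|\Delta\|^3/\beta)$ and $|R|/\sigma\lesssim\|\Delta\|^2/z$. Hence $\bar H^2=H^2+O(\|\Delta\|_\theta^3/z)$. By (6), $|\bar H|/s\lesssim\|\Delta\|_\theta/z$. For $x>0$, the bounds $x<1/m(x)<x+1/x$ give $|xm'(x)/m(x)|\le1$. So the last logarithm is $O(\|\Delta\|_\theta/z)$.

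(b) Let $\bar B=\max_\theta\|B_\theta\|<1$, and write $Q^0=Q_\theta-B_\theta=I+(q-1)u_\theta u_\theta^\top$. From $Q^0\preceq Q_\theta\preceq(1+\bar B)Q^0$ we get $1/(1+\bar B)\le q\lambda_\theta\le1$.

Now $\Sigma_\theta^{-1}=Q^0+\varrho\,u_\theta u_\theta^\top$ with $\varrho=1/\lambda_\theta-q\ge0$, so $Q_\theta\preceq2\Sigma_\theta^{-1}$. Cauchy–Schwarz gives $u_\theta u_\theta^\top\preceq\lambda_\theta Q_\theta$. Hence $\Sigma_\theta^{-1}\preceq(2-q\lambda_\theta)Q_\theta$, and we can take $\lambda_\psi=(1+\bar B)/(1+2\bar B)$.

The integral equals $\sqrt{\lambda_\theta}\,|Q_\theta|\,|2Q_\theta-\Sigma_\theta^{-1}|^{-1/2}$. By the matrix determinant lemma,
$$|2Q_\theta-\Sigma_\theta^{-1}|\ge|Q^0+2B_\theta|(1-\varrho\lambda_\theta)=|Q^0+2B_\theta|\,|Q^0|\,\lambda_\theta.$$
So the integral is at most $\prod(1+b_j)/\sqrt{1+2b_j}$, where the $b_j$ are the eigenvalues of $(Q^0)^{-1}B_\theta$. They are bounded by the corresponding eigenvalues of $B_\theta$, and each factor increases with $b_j$. Assumption 2 and compactness conclude the proof. ∎

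#### 3.3.2 The weights

The state of the scheme is $(\theta,\mu,v,\lambda)$. Set
$$\zeta=z/r,\qquad\alpha=\sqrt{\lambda/\lambda_\theta}.$$
Fix $\bar\lambda\in(2/3,\lambda_\psi)$, a large constant $\zeta_0$ and a small constant $\varepsilon>0$. A state is *early* if $\zeta>\zeta_0$ and *late* otherwise. It is *calibrated* if $|\alpha-1|\le\varepsilon$. It is *admissible* if it is late or calibrated and if, moreover,
$$\zeta\ge\tfrac14,\qquad\|\mu-x_\theta\|_\theta\le\varepsilon,\qquad\|v-u_\theta\|\le\frac\varepsilon{1+\beta\theta},\qquad\alpha\ge1-\varepsilon.\tag{9}$$
The initial state, with $v=u_0$, is admissible and early. For admissible calibrated states, (6) gives $\Sigma^{-1}=(1+O(\varepsilon))\Sigma_\theta^{-1}$ as quadratic forms.

Define the *effective eigenvalue* by $\lambda_{\rm e}=\bar\lambda$ for early states and
$$\lambda_{\rm e}=\min\{1,\ \alpha^2-(\alpha-\zeta)_+^2\}$$
for late states. This expression is uniformly continuous and nondecreasing in both variables on $\zeta\ge1/5$, $\alpha\ge1/2$. It equals one there when $\alpha\ge3$.

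For a target $\theta'$, write $\Delta=P_EX-x_{\theta'}$. The weights are proportional to
$$\ell(\omega)=\sqrt{\lambda|Q_{\theta'}|}\;\Psi_{\theta'}(\Delta)\,e^{\|\omega\|^2/2}.$$

**Lemma 3.4.** *Consider an admissible state with $\alpha\le z^{3/2}$ and a target with $0\le z-z'\lesssim1$. For every fixed $\eta>0$, the following hold w.h.p.*

*(a) We have $\frac1n\sum\ell(\omega_i)=1+o(1)$. The weighted moments of order at most four of the $Q_{\theta'}^{1/2}\Delta_i$ are, up to $o(1)$, those of a standard Gaussian vector in $E$.*

*(b) For $j=2,3$, $W_j\lesssim\alpha^j(n^{1-j}+n^{-j\lambda_{\rm e}+\eta})$.*

*(c) If $\lambda_{\rm e}\le2/3$, then $w_{\max}\ge n^{-\lambda_{\rm e}-\eta}$.*

*(d) If the state is calibrated, $\lambda_{\rm e}\ge1/2+\eta$ and $z-z'\le\varepsilon$, then $nW_2\le D_1$ for a constant $D_1<1+\delta^2$.*

*Proof.* We first show that for every $\eta>0$ there is $\eta'\in(0,1)$ such that
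$$\ell(\omega)\lesssim\alpha\,e^{(1-\lambda_{\rm e}+\eta)\|\omega\|^2/2}\qquad\text{for }\|\omega\|\le(1+\eta')r.\tag{10}$$
By (6), the prefactor in $\ell$ is of order $\alpha$.

*Early states.* Here $\|\Delta\|_{\theta'}=\|\Sigma^{1/2}\omega\|_{\theta'}+O(1)$. So Lemma 3.3(a) applies on $\|\omega\|\le2r$, with an error at most $o(1)+C\|\omega\|^2/\zeta_0$. By Lemma 3.3(b), $\|\Sigma^{1/2}\omega\|_{\theta'}^2\ge(\lambda_\psi-C\varepsilon)\|\omega\|^2$. This proves (10) once $\zeta_0$ is large and $\varepsilon$ is small, depending only on $\psi$ and $\bar\lambda$.

*Late states.* Here $z\asymp r$, and $z^2\lesssim\beta$ by Assumption 3. With $s$, $\sigma$, $H$ and $R$ now referring to $\theta'$, we have $s\sim z$ and $\lambda_\theta\sim\sigma^2\sim z^2/\beta^2$. Also $\|v-u_{\theta'}\|\lesssim1/\beta$. Writing $\Delta=\mu-x_{\theta'}+\sqrt\lambda Nv+\omega_\perp$, we obtain
$$H=H_0+\tilde\alpha N+O(\|\omega_\perp\|/z),\qquad\|\Delta\|^2\ge\|\omega_\perp\|^2-C\|\omega_\perp\|,\tag{11}$$
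where $H_0=O(1)$ and $\tilde\alpha\sim\alpha$ are deterministic.

Let $\mathcal G(H)=e^{-sH}\Phi(H-s)/\Phi(-s)$. Since $m(x)\asymp e^{x_-^2/2}/(1+x_+)$,
$$\mathcal G(H)\asymp\frac s{1+(s-H)_+}\,e^{-\mathcal H(H)},\qquad2\mathcal H(H)=H^2-(H-s)_+^2.\tag{12}$$
The fraction in (12) is at most $1+|H|\le2+2\mathcal H(H)$, and $\sqrt{2\mathcal H}$ is 1-Lipschitz. As $R\le0$, relations (8), (11) and (12) give, on $\|\omega\|\le2r$,
$$\ell(\omega)\lesssim\alpha\,e^{N^2/2+C\|\omega_\perp\|}\mathcal G(H)\lesssim\alpha\exp\big(N^2/2+C\|\omega_\perp\|-(1-\eta/2)\mathcal H(\tilde\alpha N)\big).$$
For $0<|N|\le(1+\eta')r$ and $\eta'$ small,
$$2\mathcal H(\tilde\alpha N)\ge N^2\big(\tilde\alpha^2-(\tilde\alpha-s/|N|)_+^2\big)\ge(\lambda_{\rm e}-\eta/2)N^2.$$
This proves (10).

We record a sharper estimate for late states with $\alpha\le3$. On $\|\omega\|\le2r$ we then have $\sqrt\lambda|N|\lesssim z^2/\beta\lesssim1$. Hence $\|\Delta\|\lesssim1+\|\omega_\perp\|$ and $|R|/\sigma\lesssim(1+\|\omega_\perp\|^2)/z$. Both $\log\Phi$ and $\log\mathcal G$ are $O(z)$-Lipschitz on $[-Cz,Cz]$. With $\ell_0(N)=e^{N^2/2}\mathcal G(H_0+\tilde\alpha N)$, it follows that
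$$e^{-C(1+\|\omega_\perp\|^2)}\le\ell(\omega)/\ell_0(N)\le e^{C(1+\|\omega_\perp\|)}.\tag{13}$$

We turn to the four claims. By (5), we may set $\ell=0$ outside the ball in (10).

(a) Let $\chi$ be a monomial. By (10) and Lemma 3.1, the empirical mean of $\ell\,\chi(Q_{\theta'}^{1/2}\Delta)$ is within $o(1)$ of its expectation, because $\alpha$ is at most a power of $\log d$. That expectation equals
$$(2\pi)^{-\dim E/2}\int_\Omega\chi(x)\Psi_{\theta'}(Q_{\theta'}^{-1/2}x)\,dx.$$
The domain $\Omega\subset E$ contains a centered ball of diverging radius, since $\|\omega\|\lesssim1+\|\Delta\|_{\theta'}$. By Lemma 3.3(a), $\Psi_{\theta'}(Q_{\theta'}^{-1/2}x)\to e^{-\|x\|^2/2}$ locally uniformly. Log-concavity then bounds it by $Ce^{-c\|x\|}$, and dominated convergence applies.

(b) Apply Lemma 3.1 to $\ell/(C\alpha)$ and use (a).

(c) The state is late and $\alpha<3$. Apply (12) and (13) to the point provided by (5), and use (a).

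(d) By (10), Lemma 3.1 applies to $\ell^2$. By Lemma 3.3(a) and dominated convergence,
$$\mathbb E\ell^2=\int N(x_{\theta'},Q_{\theta'}^{-1})^2/g+o(1).$$
By (7), (9) and Lemma 3.3(b), this is at most $D_\psi+C\varepsilon+o(1)$. ∎

#### 3.3.3 One iteration

Primes now refer to the new state. The samples $(Y_i)$ and $(X_i)$ are independent, so $\theta'$ can be treated as fixed when analyzing (2).

**Lemma 3.5.** *Fix $\eta>0$. There is a constant $K$ such that the following hold w.h.p. from any admissible state.*

*(a) The scheme stops if $\alpha\ge z^{3/2}$ and does not stop if $\alpha\le\sqrt z$.*

*(b) If $\alpha\le z^{3/2}$, then $z'\ge z-K$. If the state is calibrated and $\lambda_{\rm e}\ge1/2+\eta$, then $z'\le z-\varepsilon$. If $\lambda_{\rm e}\le1/2-\eta$, then $z'=z$.*

*(c) If $\alpha\le z^{3/2}$, $\zeta\ge1/4+\eta$ and $\kappa\lambda_{\rm e}\ge1/2+\eta$, then the new state is admissible and*
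$$\alpha'^2=(1+o(1))(1+J),\qquad J=\frac{d^2W_3}{\|x_{\theta'}\|^2\lambda_{\theta'}}\le d^{(2-3\kappa\lambda_{\rm e})_++\eta}.$$
*In this case, $J=o(1)$ if $\kappa\lambda_{\rm e}\ge2/3+\eta$, and $J\ge d^\eta$ if $\kappa\lambda_{\rm e}\le2/3-\eta$.*

*Proof.* (a) By concavity, $\varphi(Y)\le-z^2/\beta+O_{\mathbb P}(\alpha z/\beta)$ for $Y\sim g$. If $\alpha\le\sqrt z$, then $g(F)\to0$, so w.h.p. only $o(n)$ of the $Y_i$ lie in $F$. By Cauchy–Schwarz, the cv in the stopping rule is large.

If $\alpha\ge z^{3/2}$, the state is late and $v\to u$. The concave function $x\mapsto\varphi(\mu+\omega_\perp+xv)$ has slope at least $c$ at $+\infty$, by Assumption 1, and therefore everywhere. Its value at zero is $O_{\mathbb P}(z^2/\beta)$. Since $\sqrt\lambda\sim\alpha z/\beta\gg z^2/\beta$, the variable $\varphi(Y)/\sigma$ diverges in probability with the sign of $N$. Thus $\xi_F(Y)/\Phi(\varphi(Y)/\sigma)$, which lies in $[0,2]$, converges in law to a Bernoulli variable of parameter $1/2$. By Hoeffding's inequality, its empirical cv is $1+o(1)<\delta$ w.h.p.

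(b) Apply Lemma 3.4(a) to the $Y_i$, with the target $\theta''$ corresponding to $z-K$. The set $S=\{\|\Delta\|_{\theta''}^2\le4(k+1)\}$ carries at least half of the weight. On $S$, the Gaussian variable $(\beta/z)\langle\Delta,u_\theta\rangle$ is bounded independently of $K$, while its mean is at most $-cK$ by (7). Whatever its variance, this gives $g(S)\lesssim1/K$. Cauchy–Schwarz yields $1+\mathrm{cv}^2=nW_2\ge cK$ w.h.p. For $K$ large, (1) gives $z'\ge z-K$.

For the second claim, we need $\mathrm{cv}<\delta$ simultaneously for all targets in $[z-\varepsilon,z]$. We have $|\varphi(Y_i)|\lesssim\beta$ w.h.p. and $1/\sigma\le\beta$. So $\log\Phi(\varphi(Y_i)/\sigma)$ is $C\beta^3$-Lipschitz as a function of $1/\sigma$. It suffices to apply Lemma 3.4(d) on a grid of mesh $\beta^{-4}$, which has $d^{o(1)}$ points.

The third claim follows from Lemma 3.4(c) at the current target, which gives $nW_2\ge n^\eta$.

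(c) Lemma 3.4(b) gives $dW_2=o(1)$, since $\alpha^2\lesssim(\log d)^{3/2}$ and $n\ge d\log^2d$. With Lemma 3.4(a) and Theorem 1.3, we get
$$\|\mu^\circ-x_{\theta'}\|_{\theta'}+\|\hat\mu-x_{\theta'}\|_{\theta'}=o(1).$$
Moreover $\beta\theta'\gtrsim1$. This is clear for late states and follows from (b) for early ones. Hence the directions of $\hat\mu$ and $\mu^\circ$ are both $u_{\theta'}+o(1/(1+\beta\theta'))$.

By (6) and Lemma 3.4(a), $\lambda^\circ\sim\lambda_{\theta'}$, the kurtosis of the $A_i$ tends to three, and $\mathrm{sd}_w(A_i)\asymp\theta'z\gtrsim1$. So (4) applies and gives the formula for $\alpha'$.

The bounds on $J$ follow from Lemma 3.4(b) and (c), since $1\lesssim\|x_{\theta'}\|^2\lambda_{\theta'}\le d^{o(1)}$ and $\alpha^3d^2/n^2\to0$. In particular $J=o(1)$ after an early state, so the new state is admissible in all cases. ∎

A difficulty remains when $\kappa\lambda_{\rm e}$ is close to $2/3$. Repeated moderate inflations could keep the weights under control while $\zeta$ decreases, until a single calibrated step destroys the mean. The next lemma rules this out.

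**Lemma 3.6.** *Under the hypotheses of Lemma 3.5(c), the new state is calibrated or satisfies $\alpha'\ge3$ with probability at least some $c>0$.*

*Proof.* Condition on $z'\in[z-K,z]$. It suffices to show that every sequence of states and targets has a subsequence along which this probability is bounded below. By Lemma 3.5(c), we may assume that $\kappa\lambda_{\rm e}\to2/3$. The state is then late, with $\alpha<3$ and $\alpha-\zeta\ge c$. Since $\lambda_{\rm e}=2\alpha\zeta-\zeta^2\ge\alpha\zeta$, we also have $\alpha\zeta\le2/3+o(1)$.

Define $r_0\sim r$ by $\Phi(-r_0)=1/n$, and let $r_j=r_0+j/r$ for fixed $j$. Define $N_*$ by $H_0+\tilde\alpha N_*=s$, so that $cr\le N_*\le(1-c)r$. By (12),
$$\ell_0(N)\lesssim e^{N^2/10}\quad(N\le N_*),\qquad\ell_0(N)\asymp s\,e^{N^2/2-s(H_0+\tilde\alpha N)+s^2/2}\quad(N\ge N_*).\tag{14}$$
We have $J\asymp d^2\sum\ell(\omega_i)^3/(n^3z^2)$. Put $J_0=d^2\ell_0(r_0)^3/(n^3z^2)$. Along a subsequence, either $J_0\gtrsim1$ or $J_0\to0$.

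Suppose that $J_0\gtrsim1$. Near $r_0$, the second exponent in (14) has slope at least $r/4$. For fixed $j$, the probability that some $i$ has $N_i\in[r_j,r_{j+1}]$ and $\|\omega_{i,\perp}\|\le1$ is bounded below. On that event, (13) gives $J\ge cJ_0e^{3j/4}$, with $c$ independent of $j$. For $j$ large this exceeds ten, and then $\alpha'\ge3$.

Suppose that $J_0\to0$. By (14), the integral of $\ell_0^3\Phi'$ over $(-\infty,N_*]$ is bounded. On $[N_*,r_j]$, the function $\log(\ell_0^3\Phi')$ is convex up to a bounded error, and it is at most $-cr^2$ at $N_*$. Bounding it by a chord gives
$$\int_{N_*}^{r_j}\ell_0^3\Phi'\lesssim\frac{1+\ell_0(r_j)^3\Phi'(r_j)}r\le C_j\Big(1+\frac{\ell_0(r_0)^3}n\Big).$$
Moreover $\mathbb P(\max_iN_i>r_j)\lesssim e^{-j}$. By (5), (13) and Markov's inequality,
$$\sum_i\ell(\omega_i)^3=O_{\mathbb P}\big(n+\ell_0(r_0)^3\big).$$
Hence $J\Rightarrow0$, and the new state is calibrated with probability tending to one. ∎

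#### 3.3.4 The whole run

Let
$$\lambda_*=\max\Big(\frac12,\frac2{3\kappa}\Big),\qquad\zeta_*=1-\sqrt{1-\lambda_*}\in(0.29,0.43),$$
so that $2\zeta_*-\zeta_*^2=\lambda_*$. Fix a small $\eta>0$ and take $\varepsilon\le\eta/2$. For admissible states, the definition of $\lambda_{\rm e}$ gives:

- $\lambda_{\rm e}\ge\lambda_*-7\eta$ if $\zeta\ge\zeta_*-3\eta$;
- $\lambda_{\rm e}\ge\lambda_*+\eta/2$ if $\zeta\ge\zeta_*+\eta$;
- $\lambda_{\rm e}\le\lambda_*-\eta/2$ if $\zeta\le\zeta_*-\eta$ and the state is calibrated.

Since $\kappa\lambda_*\ge2/3$, Lemmas 3.5 and 3.6 apply as long as $\zeta\ge\zeta_*-3\eta$. Over $T$ iterations, the conclusions of Lemma 3.5 fail with total probability $o(1)$. Outside that event, the states remain admissible with $\alpha\le d^{C\eta}$, and $\zeta$ decreases by at most $K/r=o(1)$ per iteration.

*The case $\kappa>4/3$.* For $\eta$ small, $\kappa(\lambda_*-7\eta)>2/3$. Every state is therefore calibrated, and the scheme does not stop. As $z\lesssim\beta$ initially, Lemma 3.5(b) shows that $\zeta\le\zeta_*+\eta$ after $O(\beta)$ iterations. It also shows that $\zeta$ no longer moves once it is below $\zeta_*-\eta$. So $\zeta\ge\zeta_*-2\eta$ up to time $T$, and item 2 follows.

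*The case $\kappa\le4/3$.* A state with $\alpha\ge3$ has $\lambda_{\rm e}=1$, so it either stops the scheme or is followed by a calibrated state. Together with Lemma 3.6, this shows that from any state, with conditional probability at least $c$, the scheme stops or reaches a calibrated state within two iterations.

A calibrated state with $\zeta\le\zeta_*-\eta$ is followed by a state with $\alpha\ge d^c$, at which the scheme stops. Below $\zeta_*-\eta$, each block of four iterations thus contains a stop with conditional probability at least $c$. Moving from $\zeta_*-\eta$ to $\zeta_*-2\eta$ takes at least $\eta r/K-1\to\infty$ iterations. With probability tending to one, the level $\zeta_*-2\eta$ is therefore not reached by time $\tau\wedge T$.

Above $\zeta_*+\eta$, each block of three iterations stops the scheme or decreases $z$ by at least $\varepsilon$, with conditional probability at least $c$. By comparison with a binomial variable, with probability tending to one the scheme stops or reaches $\zeta\le\zeta_*+\eta$ within $O(\beta)$ iterations.

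If $\kappa<4/3$, then $\lambda_*-7\eta>1/2$ for $\eta$ small, so this progress continues down to $\zeta_*-2\eta$. As that level is not reached, $\mathbb P(\tau\le C\beta)\to1$.

*The final estimator.* In every case, the final state is late and admissible, with $\alpha\le d^{C\eta}$. For such a state,
$$\|u_\theta-u\|+\|y_\theta-u\|\lesssim e_\theta\lesssim1/\beta,\qquad\langle u-y_\theta,u\rangle=e_\theta+O(e_\theta^2).$$
So Lemma 3.2(a) applies, with $\beta\sqrt\lambda\sim\alpha z$ and $D\sim z/\alpha$. The estimator is consistent if
$$n_p\ge d^{C\eta}\,n^{(1+2\eta)\zeta^2/\alpha^2},$$
where $C$ does not depend on $\eta$.

If the scheme has stopped, then $\alpha\ge\sqrt z$ by Lemma 3.5(a), and the last factor is $n^{o(1)}$. Otherwise $\kappa\ge4/3$ and $\zeta\le1-2^{-1/2}+\eta$, while $(1-2^{-1/2})^2<0.09$. Taking $\eta$ small proves both consistency claims. ∎

### 3.4 Proof of Theorem 1.4 and Propositions 1.2 and 1.5

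In this section $F$ is a half-space. We first describe one CE iteration, for either choice of direction.

Fix $t$ and $\kappa>1$. Suppose that $\|\mu-a_tu\|\to0$, $\|v-u\|\to0$ and $\lambda\to l_t$. Then $\beta+\hat q_t\Rightarrow q_t$, so the scheme does not stop. Given $\hat q_t$, the likelihood ratio of the target with respect to $g$ is of order
$$\xi_{\{\varphi\ge\hat q_t\}}(X)\exp\big(\tfrac12\|\omega\|^2-\tfrac12\|\mu+\Sigma^{1/2}\omega\|^2\big)\lesssim e^{(1-l_t+\eta)\|\omega\|^2/2}$$
for every $\eta>0$. By Lemma 3.1, the weighted moments of order at most four of the $P_EX_i$ are within $n^{-c}$ of those of the target. In particular, with probability tending to one,
$$\langle\mu^\circ,u\rangle=a_{t+1}+o(1),\qquad\|\mu^\circ_\perp\|\le n^{-c},\qquad\lambda^\circ=l_{t+1}+o(1).\tag{15}$$

The point provided by (5) lies in $\{\varphi\ge\hat q_t\}$ and has weight at least $n^{-l_t-C\eta}$. Combining this with $W_j\ge n^{1-j}$ and the upper bound of Lemma 3.1 gives, in probability,
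$$W_j=n^{-\min(j-1,\,jl_t)+o(1)},\qquad j=2,3.\tag{16}$$

#### 3.4.1 Proof of Theorem 1.4

The sequence $q_t$ increases. It tends to infinity because $q_{t+1}\ge\mathbb E(N\mid N\ge q_t)$. The function $q\mapsto\mathrm{Var}(N\mid N\ge q)$ is decreasing [12] and equivalent to $q^{-2}$, while $\mathbb E(N\mid N\ge q)-q\to0$. Hence $l_t\downarrow0$ and $l_{t+1}/l_t\to1$.

It follows that consecutive intervals of $\mathcal K$ eventually overlap, so $\mathcal K$ contains all large numbers. With $\nu=\kappa l_{t_*}$, it also follows that a regular $\kappa$ belongs to $\mathcal K$ exactly when $\nu>1/2$.

For $t<t_*$, (16) gives $dW_2\Rightarrow0$ and $d^2W_3\Rightarrow0$. By (15), Theorem 1.3 and induction, the hypotheses of the one-step description hold up to $t=t_*$. At that iteration, $W_3=d^{-3\nu+o(1)}$.

If $\nu>1/2$, then $dW_2\le d^{-c}$. By (15) and Theorem 1.3, the new parameters satisfy
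$$\|\hat\mu\|\asymp1,\qquad\|v-u\|\le d^{-c},\qquad\hat\lambda=d^{2-3\nu+o(1)}.$$

If $\nu<1/2$, then $W_2=d^{-2\nu+o(1)}$ and $\|\hat\mu\|^2=d^{1-2\nu+o(1)}$. Moreover,
$$\mathrm{sd}_w(\hat dw_i)=\hat d\,(W_3-W_2^2)^{1/2}=d^{1-3\nu/2+o(1)}.$$
This dominates both $\mathrm{sd}_w(A_i)=O(1)$ and the right side of (3). Therefore
$$\hat\lambda=d^{1-\nu+o(1)},\qquad\langle u,v\rangle^2=d^{2\nu-1+o(1)}\to0.$$

In both cases, under $\hat g_{t_*+1}$ the variable $\langle Y,u\rangle$ has bounded mean and variance at least $\hat\lambda\langle u,v\rangle^2\ge d^c\gg\beta^2$. As $\rho<1/2$, the scheme stops at iteration $t_*+1$.

If $\nu>1/2$, Lemma 3.2(a) applies with $D\to0$ and $\beta\sqrt{\hat\lambda}\ll d^{1/4}$, so $\hat p$ is consistent. If $\nu<1/2$, Lemma 3.2(b)(ii) gives $\hat p/p\Rightarrow0$. ∎

#### 3.4.2 Proof of Proposition 1.5

For CE-exact, let $t_0=\min\{t:\kappa l_t<1/2\}$. For $t<t_0$ we have $dW_2\Rightarrow0$, and the weighted variance along $u$ tends to $l_{t+1}$. So the one-step description holds up to $t_0$, and $\hat g_0,\dots,\hat g_{t_0}$ fall under Lemma 3.2(b)(i). At iteration $t_0$, Theorem 1.3 and (16) give $\|\hat\mu_\perp\|\ge d^c$ for some $c\in(0,1/2)$.

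We show that this inequality persists, through a collapse of the weights of the kind studied in [5]. Suppose that $\|\mu_\perp\|\ge d^c$, and condition on $\hat q_t$ and the $\langle X_i,u\rangle$. The nonzero weights are proportional to $\exp(c_i+\|\mu_\perp\|V_i)$, where the $c_i$ are fixed and the $V_i$ are independent standard normal variables.

Given the other variables, $i$ has the largest weight exactly when $V_i$ exceeds some threshold $b_i$. If $V_i>b_i+\epsilon$, with $\epsilon=\log n/\|\mu_\perp\|$, then $w_i\ge1/2$. The normal hazard rate at $x$ is at most $1+x_+$, so for $b_i\le2r$,
$$\mathbb P(b_i<V_i\le b_i+\epsilon\mid b_i)\lesssim\epsilon r\,\mathbb P(V_i>b_i\mid b_i).$$
Summing over $i$ yields
$$\mathbb P(w_{\max}<1/2)\lesssim\epsilon r+\mathbb P\big(\max_iV_i>2r\big).$$
Thus w.h.p. the scheme either returns zero or has $\|\hat\mu_\perp\|^2\ge\hat d/4\ge d^{2c}$. By a union bound over $T$ iterations, all later densities fall under Lemma 3.2(b)(iii). This proves item 1.

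For iCE-exact, Assumption 2 holds and $u_\theta=u$. The proof of Lemma 3.5 applies with $J=0$, since $\hat\lambda\sim\lambda_{\theta'}$ by Lemma 3.4(a). Take $\lambda_*=1/2$, and $\eta$ so small that $\kappa(1/2-7\eta)>1/2$. The argument given for $\kappa>4/3$ in Section 3.3.4 shows that all states up to time $T$ are admissible and calibrated. The scheme therefore does not stop, which proves item 2. ∎

#### 3.4.3 Proof of Proposition 1.2

The schemes are invariant under rotations, so we may take $u$ uniform on the unit sphere. They learn about $u$ only through its scalar products with at most $2n(T+1)=o(d)$ adaptively chosen points.

Given these products, the component of $u$ orthogonal to the span of the points is uniform on a sphere. When the dimension of the span grows from $j$ to $j+1$, the expected squared norm of that component is multiplied by $1-1/(d-j)$. Hence the projection of $u$ on the final span has expected squared norm at most $2n(T+1)/d\to0$.

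Every direction $v$ computed by the scheme lies in this span, so $\langle u,v\rangle\Rightarrow0$. Lemma 3.2(b) concludes the proof. ∎
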